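\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FR}{\mathfrak{R}}
\newcommand{\tFR}{\widetilde{\mathfrak{R}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of Convergence Rates for the Friedman-Rafsky Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Friedman-Rafsky (FR) statistic counts the edges of a Euclidean minimal
spanning tree that join two different samples. It yields an estimator of the
Henze-Penrose divergence, and hence bounds on the Bayes classification error.
Yasaei Sekeh, Noshad, Moon and Hero bounded its bias by
$O(N^{-\eta^2/(d(\eta+1))})$ for $N$ points drawn from strong
$\eta$-H\"older densities on $[0,1]^d$. We give a short, elementary proof of
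their theorem. We root the tree and charge each edge to its child vertex, so
that no estimate of expected degrees, no subadditivity and no dual tree is
needed. The proof gives the faster rate $N^{-\eta/d}$ with explicit constants.
For ordinary H\"older densities, which may vanish, it gives
$N^{-\eta/(d+\eta)}$, and we show that this is the exact worst-case order of
the bias. Variance and concentration bounds follow from the same lemma on
spanning trees.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} difficulty of telling apart two classes with densities
$f_0,f_1$ and prior probabilities $p$ and $q=1-p$ is measured by the Bayes
error $\int\min\{pf_0,qf_1\}$. Berisha et al.\ \cite{BWHS} bounded this
quantity from both sides in terms of the Henze-Penrose (HP) divergence. Their
bounds can be estimated without estimating a density: one builds the minimal
spanning tree (MST) of the pooled data and counts the edges whose endpoints
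have different labels. This count is the Friedman-Rafsky (FR) statistic
\cite{FR}.

The main theorem of Yasaei Sekeh, Noshad, Moon and Hero
\cite[Theorem~2]{SNMH} says that the normalized count has bias
\begin{equation}\label{eq:old}
O\big(N^{-\eta^2/(d(\eta+1))}\big).
\end{equation}
Here $N$ is the number of points, $d\ge2$ is the dimension, and the densities
lie in a strong H\"older class with exponent $0<\eta\le1$. Their proof uses
approximate subadditivity and superadditivity over a partition, a dual MST
attached to the corners of the cells, Poissonization, and an estimate of the
expected degree of a vertex at a given location.

Our main contribution is a proof that needs none of these. In a rooted tree,
the edges correspond one-to-one to the vertices other than the root. A sum
over edges thereby becomes a sum over sample points, and the mean of its
leading term can be computed exactly. The remainder is small because few
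edges of an MST are long. Appendix~\ref{app:mean} contains the whole argument
and quotes no result from the literature.

The argument also proves more than \eqref{eq:old}. It gives the rate
$N^{-\eta/d}$ under the same hypothesis, and the rate $N^{-\eta/(d+\eta)}$
under the ordinary H\"older condition. An example shows that the second rate
cannot be improved.

\subsection{Related work}

Apart from \cite{SNMH}, the closest work is that of Henze and Penrose
\cite{HP}, who found the limit of the FR statistic. Two ideas used below are
theirs. One is to pass to a model in which the labels are independent given
the locations. The other is to control that passage by the effect of deleting
one point. In \cite{HP} and \cite{SNMH}, each edge is shared equally between
its endpoints, so each point is weighted by its degree. One must then show
that the expected degree is locally close to $2$. This is done in \cite{HP}
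through the limit theory of Aldous and Steele \cite{AS}, and in
\cite[Lemma~4]{SNMH} by partitioning. Rooting the tree removes this step.

Comparing the label of a point with that of one nearby point goes back to the
analysis of the nearest neighbor rule by Cover and Hart \cite{CH}. In our
proof the parent of a vertex takes the place of its nearest neighbor.
Arias-Castro and Pelletier \cite{AP} proved convergence to the HP limit,
without a rate, for directed graphs with bounded degree, short edges and
asymptotically constant out-degree. For the MST they refer to \cite{HP}. Deb,
Ghosal and Sen \cite{DGS} derived rates for graph-based measures of
association from the smoothness of a conditional law. Their statistics, like
those of Huang and Sen \cite{HS}, average over the neighbors of each vertex,
whereas the FR statistic is a plain edge count. A sequential nearest neighbor
statistic whose limit is an HP-divergence was recently studied in \cite{DKK}.

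The facts about the MST that we use are classical. They are the bound on
degrees \cite{AS}, stability under deletion of a point \cite{SSE,HP}, and the
bound on the number of long edges \cite{St}. We include their proofs.

\subsection{Organization}

Section~\ref{sec:HP} defines the estimator, states the bounds on its bias,
variance and tails, and outlines the main proof. Section~\ref{sec:example}
gives the matching lower bound for the ordinary H\"older class. The proofs
are in the appendices.

We write $|x|$ for the Euclidean norm, $xy$ for the edge joining $x$ and $y$,
and $|e|$ for the length of an edge $e$. We always assume $d\ge2$ and
$0<\eta\le1$.

\section{The Henze-Penrose divergence measure}\label{sec:HP}

Let $f_0,f_1$ be probability densities on $[0,1]^d$, let $0<p<1$, and put
$q=1-p$. The HP-divergence is $D_p=1-A_p$, where
\[
A_p=\int\frac{f_0(x)f_1(x)}{pf_0(x)+qf_1(x)}\,\mathrm{d}x
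\]
and $0/0$ is read as $0$.

\subsection{The Multivariate Runs Test Statistic}

Draw $m$ points from $f_0$ and $n$ points from $f_1$, all independently, and
label them $0$ and $1$ accordingly. Put $N=m+n$. Almost surely the distances
between the points are distinct, so the spanning tree of least total length
is unique. An edge of this tree is \emph{dichotomous} if its endpoints have
different labels. The FR statistic $\FR_{m,n}$ is the number of such edges.
The following limit theorem motivates the estimator, although we do not use
it.

\begin{theorem}[Henze and Penrose \cite{HP}]
If $N\to\infty$ and $m/N\to p$, then $\FR_{m,n}/N\to2pqA_p$ almost surely.
\end{theorem}

Rates will be given for two classes of densities.

\begin{definition}[H\"older classes]
A density $f$ is in the H\"older class $\Sigma_d(\eta,K)$ if
\[
|f(x)-f(y)|\le K|x-y|^\eta\quad\text{for all }x,y\in[0,1]^d.
\]
It is in the strong H\"older class $\Sigma_d^S(\eta,K)$ if
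\[
|f(x)-f(y)|\le Kf(x)|x-y|^\eta\quad\text{for all }x,y\in[0,1]^d.
\]
\end{definition}

The strong class in \cite[Definition~1]{SNMH} is written with the $\ell_d$
norm. That norm is at most the Euclidean norm, so their class is contained in
ours with the same $K$.

\subsection{Convergence Rates}

From now on $m,n\ge1$, $p=m/N$ and $q=n/N$. Let $c_d$ be the largest possible
degree in the MST of a finite subset of $\mathbb{R}^d$ with distinct
distances. Lemma~\ref{lem:tree} shows that $c_d\le3^d$. Denote the bias by
\[
B_{m,n}=\left|\frac{\E[\FR_{m,n}]}{N}-2pqA_p\right|.
\]

\begin{theorem}[Convergence rate of the mean]\label{thm:mean}
\mbox{}
\begin{itemize}
\item[(i)] If $f_0,f_1\in\Sigma_d^S(\eta,K)$, then
\[
B_{m,n}\le4K\sqrt d\;N^{-\eta/d}+\frac{c_d+1}{\sqrt N}.
\]
\item[(ii)] If $f_0,f_1\in\Sigma_d(\eta,K)$, then
\[
B_{m,n}\le\big(1+2K\sqrt d\,\big)N^{-\eta/(d+\eta)}+\frac{c_d+1}{\sqrt N}.
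\]
\end{itemize}
\end{theorem}

Both bounds are of smaller order than \eqref{eq:old}, because
\[
\frac12\ \ge\ \frac\eta d\ >\ \frac{\eta}{d+\eta}\ >\
\frac{\eta^2}{d(\eta+1)}.
\]
In particular, part (i) contains \cite[Theorem~2]{SNMH}. The bounds are
uniform over each class and over the ratio $m/n$.

One may prefer to center at a fixed prior $p_0$ in place of $m/N$. This adds
at most $2|m/N-p_0|$ to the bounds, since the derivative of
$pqf_0f_1/(pf_0+qf_1)$ in $p$ lies between $-f_1$ and $f_0$. Some such term
is unavoidable: when $f_0=f_1$, symmetry gives $\E[\FR_{m,n}]/N=2mn/N^2$.

The variance requires no smoothness.

\begin{theorem}[Variance]\label{thm:var}
For all densities $f_0$ and $f_1$,
\[
\Var\big(\FR_{m,n}/N\big)\le c_d^2/N.
\]
\end{theorem}

This recovers the bound $32c_d^2q/N$ of \cite[Theorem~3]{SNMH}, in whose
proof the samples are ordered so that $q\ge1/2$. By Theorems~\ref{thm:mean}
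and~\ref{thm:var}, the mean squared error of $\FR_{m,n}/N$ is
$O(N^{-2\eta/d})$ on the strong class and $O(N^{-2\eta/(d+\eta)})$ on the
ordinary class.

\subsection{Proof Sketch of Theorem~\ref{thm:mean}}

Define the mixture density and the posterior probability of label $0$ by
\begin{equation}\label{eq:gpi}
g=pf_0+qf_1,\qquad \pi=pf_0/g.
\end{equation}
Letting each point choose its class at random changes the mean of the
statistic by at most $c_d\sqrt N$. The points are then independent with
density $g$, and their labels are independent given the locations.

Now root the tree. The edge from $x$ to its parent $x'$ is dichotomous with
probability $2\pi(x)(1-\pi(x))$, up to an error of at most
$|\pi(x)-\pi(x')|$. The leading term does not involve the tree, and its mean
is exactly $2pqA_p$. It remains to add up the errors. For this we use the
H\"older condition and the fact that at most $l^d$ edges are longer than
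$\sqrt d/l$.

\subsection{Concentration Bounds}

The stability property that lets us randomize the classes also controls the
tails.

\begin{theorem}[Concentration around the mean]\label{thm:conc}
For all densities $f_0,f_1$ and all $t>0$,
\[
P\big(|\FR_{m,n}-\E[\FR_{m,n}]|\ge t\big)
\le2\exp\Big(-\frac{t^2}{2c_d^2N}\Big).
\]
\end{theorem}

Thus the deviation is at most $c_d\sqrt{2N\log(2/\delta)}$ with probability
at least $1-\delta$. For comparison, the scale of the deviations in
\cite[Theorems~5--7]{SNMH} is $\epsilon^*N^{1-1/d}$, where $\epsilon^*$ is at
least of order $N^{1/d}$. Concentration around a median follows too, because
a median lies within one standard deviation of the mean.

\section{A Worst-Case Example}\label{sec:example}

An ordinary H\"older density can contain many small bumps, each receiving
about one sample point. The tree must connect these points whichever class
they come from. This effect determines the exponent in
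Theorem~\ref{thm:mean}(ii).

\begin{theorem}[Sharpness]\label{thm:sharp}
There is a constant $K_0=K_0(d,\eta)$ such that the following holds for all
sufficiently large even $N$ and $m=n=N/2$. Some pair
$f_0,f_1\in\Sigma_d(\eta,K_0)$, depending on $N$, has
\[
B_{m,n}\ge\tfrac14N^{-\eta/(d+\eta)}.
\]
\end{theorem}

This is a statement about the FR estimator only. We do not claim that the
exponent in Theorem~\ref{thm:mean}(i) is optimal.

\section{Conclusion}

Once the MST is rooted, the bias of the FR estimator is bounded by the
average change of the posterior probability along an edge, plus
$O(N^{-1/2})$. A pigeonhole count of long edges then proves the theorem of
\cite{SNMH} with a better exponent. The same count gives the rate for
ordinary H\"older densities, which is sharp when $K$ is large enough. The
exact order of the bias on the strong class is not determined here.

\appendices

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

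\begin{lemma}\label{lem:tree}
Let $V\subset[0,1]^d$ be a finite set of at least two labeled points with
distinct distances, and let $T$ be its MST.
\begin{itemize}
\item[(a)] Every vertex has degree at most $3^d$.
\item[(b)] Deleting a point from $V$ changes the number of dichotomous edges
of the MST by at most $c_d$.
\item[(c)] For every integer $l\ge1$, at most $l^d$ edges of $T$ are longer
than $\sqrt d/l$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Exchanging $xy$ for an edge on the tree path from $x$ to $y$ produces a
spanning tree. So, by minimality,
\begin{equation}\label{eq:exchange}
|e|\le|x-y|\quad\text{for each edge $e$ on that path.}
\end{equation}

(a) Let $y$ and $z$ be distinct neighbors of $x$. By \eqref{eq:exchange},
$yz$ is the longest side of the triangle $xyz$, so the angle at $x$ is at
least $60^\circ$. The unit vectors pointing from $x$ to its neighbors are
therefore at least $1$ apart. The open balls of radius $1/2$ around them are
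disjoint and lie in a ball of radius $3/2$, so there are at most $3^d$ of
them.

(b) Let $T'$ be the MST of $V\setminus\{v\}$, and let $xy$ be an edge of $T$
not containing $v$. The path from $x$ to $y$ in $T'$ has an edge $uw$ that
joins the two components of $T-xy$. Applying \eqref{eq:exchange} in $T'$ and
in $T$ gives $|u-w|\le|x-y|\le|u-w|$. Hence $xy=uw$ is an edge of $T'$. If
$v$ has degree $k$, it follows that $T'$ arises from $T$ by removing $k$
edges and adding $k-1$. The count changes by at most $k\le c_d$.

(c) Root $T$ anywhere and write $x'$ for the parent of $x$. Each edge is
$xx'$ for exactly one vertex $x$. The path between two non-root vertices $x$
and $y$ contains $xx'$ or $yy'$, so \eqref{eq:exchange} gives
\[
\min\{|x-x'|,|y-y'|\}\le|x-y|.
\]
Cut $[0,1]^d$ into $l^d$ cubes of diameter $\sqrt d/l$. Each of them contains
at most one vertex $x$ with $|x-x'|>\sqrt d/l$.
\end{IEEEproof}

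\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:mean}]

\emph{Step 1: Random labels.}
Let $(Z_i,S_i)$, $1\le i\le N$, be independent pairs. The label $S_i$ is $0$
with probability $p$ and $1$ otherwise, and given $S_i$ the point $Z_i$ has
density $f_{S_i}$. Let $\tFR$ be the FR statistic of this sample. The number
$M$ of labels equal to $0$ is binomial with mean $m$ and variance
$Npq\le N/4$. Conditioning on the labels gives $\E[\tFR]=\E[r(M)]$, where
$r(k)=\E[\FR_{k,N-k}]$ for $0\le k\le N$.

For $k<N$, Lemma~\ref{lem:tree}(b) shows that $r(k)$ and $r(k+1)$ are both
within $c_d$ of $\E[\FR_{k,N-k-1}]$. They therefore differ by at most $2c_d$,
and
\begin{equation}\label{eq:random}
\big|\E[\tFR]-\E[\FR_{m,n}]\big|\le2c_d\,\E|M-m|\le c_d\sqrt N.
\end{equation}

\emph{Step 2: Rooting the tree.}
With $g$ and $\pi$ as in \eqref{eq:gpi}, each $Z_i$ has density $g$. Given
all the locations, the labels are independent, and $S_i=0$ with probability
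$a_i=\pi(Z_i)$.

Root the MST at $Z_1$. For $i\ge2$, let $Z_i'$ be the parent of $Z_i$ and put
$b_i=\pi(Z_i')$. The rooted tree depends only on the locations. Given these,
the edge $Z_iZ_i'$ is dichotomous with probability
\[
a_i+b_i-2a_ib_i=2a_i(1-a_i)+(1-2a_i)(b_i-a_i).
\]
Here $|1-2a_i|\le1$, and
\[
\E[2a_i(1-a_i)]=2\int\pi(1-\pi)g=2pqA_p\le\tfrac12.
\]
Sum over $i=2,\dots,N$ and take expectations. This gives
$|\E[\tFR]-2pqA_p(N-1)|\le\E[\Delta]$, where
\[
\Delta=\sum_{i=2}^N|\pi(Z_i)-\pi(Z_i')|.
\]
Together with \eqref{eq:random}, we obtain
\begin{equation}\label{eq:key}
B_{m,n}\le\frac{\E[\Delta]}{N}+\frac{c_d+1}{\sqrt N}.
\end{equation}

\emph{Step 3: Bounding $\Delta$.}
Since $pf_0=\pi g$ and $qf_1=(1-\pi)g$, we have
\begin{align*}
g(x)\big(\pi(x)-\pi(y)\big)
&=(1-\pi(y))\,p\,\big(f_0(x)-f_0(y)\big)\\
&\quad-\pi(y)\,q\,\big(f_1(x)-f_1(y)\big).
\end{align*}
Thus, whenever $g(x)>0$,
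\begin{equation}\label{eq:pi}
|\pi(x)-\pi(y)|\le
\begin{cases}
K|x-y|^\eta&\text{in case (i)},\\
K|x-y|^\eta/g(x)&\text{in case (ii)}.
\end{cases}
\end{equation}
Almost surely $g(Z_i)>0$ for all $i$.

(i) The $k$th longest edge has length at most $2\sqrt d\,k^{-1/d}$. This is
clear for $k=1$. For $k\ge2$, apply Lemma~\ref{lem:tree}(c) with the largest
$l$ such that $l^d<k$, and note that $k^{1/d}\le l+1\le2l$. By \eqref{eq:pi}
and $\eta/d\le1/2$,
\[
\Delta\le2K\sqrt d\,\sum_{k=1}^{N-1}k^{-\eta/d}\le4K\sqrt d\;N^{1-\eta/d}.
\]
Inserting this in \eqref{eq:key} proves (i).

(ii) At most $l^d$ edges are longer than $\sqrt d/l$, and each contributes at
most $1$ to $\Delta$. For the other edges use \eqref{eq:pi} and
$\E[1/g(Z_i)]=\operatorname{vol}\{g>0\}\le1$. This yields
\[
\E[\Delta]\le l^d+NK\big(\sqrt d/l\big)^\eta.
\]
Take $l=\lfloor N^{1/(d+\eta)}\rfloor\ge\frac12N^{1/(d+\eta)}$. Then
$\E[\Delta]\le(1+2K\sqrt d)N^{d/(d+\eta)}$, and \eqref{eq:key} proves (ii).
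\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:var} and~\ref{thm:conc}}

We use the bounded differences inequalities
\cite[Corollary~3.2 and Theorem~6.2]{BLM}. Let $F$ be a function of $N$
independent variables that changes by at most $c$ when any one variable is
changed. Then $\Var(F)\le Nc^2/4$ and
\[
P(|F-\E[F]|\ge t)\le2\exp\big(-2t^2/(Nc^2)\big).
\]
It suffices that the hypothesis hold almost surely when one variable is
replaced by an independent copy. Indeed, by Fubini's theorem each increment
of the Doob martingale of $F$ then lies, given the past, in an interval of
length $c$, and both bounds follow from that property.

Replace one of the $N$ sample points by an independent copy. By
Lemma~\ref{lem:tree}(b), the old and new values of $\FR_{m,n}$ are almost
surely within $c_d$ of the statistic of the other $N-1$ points. So we may
take $c=2c_d$, which gives both theorems. For the variance, this is
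essentially the argument of \cite[Appendix~C]{SNMH}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:sharp}}

We assign bumps to the two classes at random, a standard device for
nonparametric lower bounds \cite[Chapter~2]{Ts}. For a cube $Q$ of side $s$,
the function $\operatorname{dist}(x,\mathbb{R}^d\setminus Q)^\eta$ has
$\eta$-H\"older constant at most $1$. Its integral is $\kappa s^{d+\eta}$,
where $\kappa=\kappa(d,\eta)>0$. We call its multiple with integral $\mu$ the
bump of mass $\mu$ on $Q$. This bump has H\"older constant at most
$\mu/(\kappa s^{d+\eta})$. Put $K_0=2^{d+\eta}/\kappa$ and
$l=\lfloor N^{1/(d+\eta)}\rfloor$.

Since $d\ge2$, the unit cube contains four cubes of side $1/2$ with disjoint
interiors. On each of two of them place a bump of mass $1-l^d/N$, and regard
these two bumps as a pair. Cut the other two cubes into a total of $2l^d$
small cubes of side $1/(2l)$. Place a bump of mass $1/N$ on each small cube,
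and group these bumps into $l^d$ pairs. Every bump has H\"older constant at
most $K_0$.

For each pair, toss an independent fair coin to give one bump to $f_0$ and
the other to $f_1$. Each $f_j$ is the sum of its bumps, so it has integral
$1$. It is also their maximum, so it lies in $\Sigma_d(\eta,K_0)$. Moreover
$f_0f_1=0$, so $A_{1/2}=0$.

Now sample as in Step~1 of Appendix~\ref{app:mean}. The mixture
$g=(f_0+f_1)/2$ does not depend on the coins, so the locations and their MST
are independent of the coins. Each small cube is occupied with probability
\[
1-\Big(1-\frac1{2N}\Big)^N\ge1-e^{-1/2}>\frac13.
\]
Because the tree is connected, the expected number of edges joining different
cubes is at least $2l^d/3-1$. Almost surely each point has the label of the
class that received its cube, and two different cubes go to different classes
with probability at least $1/2$. Averaged over the coins, $\E[\tFR]$ is
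therefore at least $l^d/3-1/2$.

Fix an outcome of the coins for which $\E[\tFR]\ge l^d/3-1/2$. By
\eqref{eq:random},
\[
NB_{m,n}=\E[\FR_{m,n}]\ge\frac{l^d}3-\frac12-c_d\sqrt N.
\]
Since $l^d\sim N^{d/(d+\eta)}$ and $d/(d+\eta)\ge2/3$, the right side is at
least $\frac14N^{d/(d+\eta)}$ for large $N$.\hfill\IEEEQED

\end{document}
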